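# CONTINUOUS SHAPE DIFFERENTIABILITY AND THE MIN MAX FORMULA FOR BINGHAM PIPE FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity of a Bingham fluid in a pipe solves a variational inequality on the plane cross-section, so one expects it to have only one-sided derivatives. We prove that, for a constant positive pressure gradient, it is continuously differentiable in $H^1$ along every $C^1$ family of bi-Lipschitz deformations. The cross-section is any bounded open set whose holes have diameters bounded below, and nothing is assumed about the rigid zones. Every $C^1$ cost gives a continuously Fréchet differentiable shape functional. Its gradient is given by the Min Max formula with a single linear adjoint problem, and it is the limit in norm of the gradients of the smoothed model. The same holds for $C^1$ loads with $f+x\cdot\nabla f>0$ on a centered disc containing the sections. For simply connected sections it holds for almost every multiple of any smooth load. Examples show that a condition on the load is needed and that $C^1$ cannot be replaced by $C^2$.

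**Key words.** shape sensitivity analysis, minimax, variational inequality, Bingham fluid, adjoint state

**AMS subject classifications.** 49Q12, 49J40, 49K40, 76A05

**1. Introduction.** A cost constrained by a state equation is the Min Max of a Lagrangian. Formally, its shape derivative is the partial derivative of that Lagrangian at the state and an adjoint state (cf. Céa [1]). Delfour and Zolésio [1] justified this rule for linear state equations, including nondifferentiable observations, and left variational inequalities aside. In their last example the observation is $\int_\Omega|\nabla\varphi|\,dx$. Here that term is moved into the energy: the state $y$ minimizes

$$\int_\Omega\Big[\tfrac12|\nabla\varphi|^2+|\nabla\varphi|-f\varphi\Big]dx,\qquad \varphi\in H^1_0(\Omega),\quad \Omega\subset R^2. \tag{1}$$

This is the problem of Mosolov and Miasnikov [1] for a Bingham fluid in a pipe of section $\Omega$ (see also Duvaut and Lions [1]). The physical load $f$ is a constant, and the material moves rigidly on the unknown set $Z=\{\nabla y=0\}$.

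Since Mignot [1] and Sokolowski and Zolésio [1], the sensitivity analysis of variational inequalities has aimed at a conical derivative. Such a derivative solves another variational inequality. In general it is neither linear in the direction nor continuous in the data, so it does not provide a gradient.

We show that for (1) with its physical load *the derivative is linear and continuous*. This includes the shapes at which the flow starts or the rigid zone changes its topology. Moreover the formal rule is exact. The adjoint state solves a linear problem in a space of functions whose gradient vanishes on $Z$, and it is the strong limit of the adjoint states of the smoothed model. For a general $C^1$ load, differentiability can fail only if $\Omega$ contains a closed curve of curvature $f$ which either winds around a hole or has length equal to the load it encloses. Throughout, the holes of $\Omega$ have diameters bounded below. The proofs are two-dimensional and do not cover the Bingham–Stokes system.

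The closest earlier work concerns one-sided derivatives with respect to the load. De los Reyes and Meyer [1] obtain them for inequalities of the second kind under assumptions on the active set. Christof and Wachsmuth [1] characterize their existence by second-order epi-differentiability, and Christof [1] treats (1) under additional hypotheses on the solution. For shapes, Adly, Bourdin, Caubet, and Jacob de Cordemoy [1] treat Tresca friction under an epi-differentiability hypothesis. Suchan, Schulz, and Welker [1] derive and use Eulerian derivatives for Bingham flow in a numerical method. Bouchitté, Fragalà, and Lucardesi [1], [2] differentiate the minimal energy of convex integral functionals, to second order under regularity assumptions on the integrand. The averaged adjoint method (cf. Delfour and Sturm [1]) extends the Min Max approach to nonlinear equations, but it differentiates the Lagrangian with respect to the state. The Lagrangian of (1) is not even continuous in that variable.

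In § 2 we treat the smoothed problem and state the hypotheses. Its linearization has coefficients which blow up near $Z$. Limits of such problems are delicate, because a degenerate weight may define several Sobolev spaces (cf. Zhikov [1]). In § 3 we show that few level curves of a function of finite energy can pass from the rigid zone to the fluid zone. In § 4 we show that the curves which stay in the rigid zone have curvature $f$ in the limit. For a constant load such a curve is a circle, and it carries twice the force that equilibrium allows. This identifies the limit problem and gives the main result, Theorem 1. The Min Max formula and the second derivative of the energy follow in § 5, and § 6 contains the examples.

*Notation.* $D$ is a fixed open disc centered at $0$, and $\Omega$ is open with $\overline\Omega\subset D$. We write $\Omega^c=R^2\setminus\Omega$, and functions in $H_0^1(\Omega)$ are extended by zero. We set $\xi^\perp=(-\xi_2,\xi_1)$, $\xi\wedge\xi'=\xi^\perp\cdot\xi'$, and $|\xi|_A^2=A\xi\cdot\xi$. The transpose of a matrix $S$ is $S^*$. A closed rectifiable curve $\gamma$ has length $L(\gamma)$ and winding number $\omega_\gamma(x)$. Its normal is $\nu=\dot\gamma^\perp/|\dot\gamma|$. The interior of a Jordan curve is $D_\gamma$.

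**2. Derivative of the smoothed problem.**

**2.1. The state and the linearized problem.** For $0\le\varepsilon\le1$ and $f\in C^1(\overline D)$, let $y=y_\varepsilon(\Omega,f)$ be the minimizer in $H_0^1(\Omega)$ of

$$E_\varepsilon(\Omega,f,\varphi)=\int_\Omega\Big[\tfrac12|\nabla\varphi|^2+\sqrt{\varepsilon^2+|\nabla\varphi|^2}-f\varphi\Big]dx .$$

For $\varepsilon>0$ this is a standard smoothing (cf. Bercovier and Engelman [1]). Put

$$\rho=\sqrt{\varepsilon^2+|\nabla y|^2},\quad q=\frac{\nabla y}\rho,\quad \sigma=\nabla y+q,\quad P=I-q\otimes q,\quad A=I+\frac P\rho . \tag{1}$$

The set $Z=\{x\in\Omega:\rho=0\}$ is empty if $\varepsilon>0$. On $Z$ and outside $\Omega$ we set $q=0$ and $A=I$, as a convention. Define

$$a(v,\psi)=\int_\Omega A\nabla v\cdot\nabla\psi\,dx,\qquad a(v)=a(v,v),$$

$$\mathcal V=\{v\in H_0^1(\Omega):\ \nabla v=0\text{ a.e. on }Z,\ a(v)<\infty\}. \tag{2}$$

Then $(\mathcal V,a)$ is a Hilbert space, equal to $H_0^1(\Omega)$ when $\varepsilon>0$.

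Let $\Theta$ be the Banach space of Lipschitz vector fields on $R^2$ which vanish outside $D$. For a matrix $S$ put

$$\Sigma(S)=S+S^*-(\operatorname{tr}S)I,\qquad g(S,q)=\Sigma(S)q-(Sq\cdot q)q .$$

For $V\in\Theta$ and $h\in C^1(\overline D)$ define

$$\ell_{V,h}(\psi)=\int_\Omega\big[\Sigma(DV)\nabla y+g(DV,q)\big]\cdot\nabla\psi\,dx+\int_\Omega\big[h+\operatorname{div}(fV)\big]\psi\,dx. \tag{3}$$

Let $\dot y$ be the unique solution of

$$\dot y\in\mathcal V,\qquad a(\dot y,\psi)=\ell_{V,h}(\psi)\quad\forall\psi\in\mathcal V . \tag{4}$$

It depends linearly on $(V,h)$, also when $\varepsilon=0$.

**2.2. Transport to a fixed domain.** Let $\mathcal T$ be the set of bi-Lipschitz homeomorphisms $T$ of $R^2$ with $T-I\in\Theta$. It is open in $I+\Theta$. If $T_k\to T$ in $\mathcal T$ and $\varphi_k\to\varphi$ in $L^1$, $L^2$ or $H^1$, then

$$\varphi_k\circ T_k\to\varphi\circ T\quad\text{and}\quad\varphi_k\circ T_k^{-1}\to\varphi\circ T^{-1}\quad\text{in the same space.} \tag{5}$$

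This follows from the density of smooth functions in $L^1$ and $L^2$, and from the chain rule.

Fix $\Omega$. The parameter is $z=(T,f)\in\mathcal X=\mathcal T\times C^1(\overline D)$, and a direction is $\zeta=(U,h)\in\Theta\times C^1(\overline D)$. Following Delfour and Zolésio [1], we work with

$$\mathcal E_\varepsilon(z,\varphi)=E_\varepsilon(T\Omega,f,\varphi\circ T^{-1}),\qquad Y_\varepsilon(z)=y_\varepsilon(T\Omega,f)\circ T\in H_0^1(\Omega).$$

We set $\dot Y_\varepsilon(z;\zeta)=\dot y\circ T$, where $\dot y$ solves (4) on $T\Omega$ with $V=U\circ T^{-1}$.

LEMMA 1. *For $\varepsilon>0$, the derivative of $t\mapsto Y_\varepsilon(z+t\zeta)$ at $0$ exists in $H_0^1(\Omega)$ and equals $\dot Y_\varepsilon(z;\zeta)$. Moreover $Y_\varepsilon(z)\to Y_0(z_0)$ as $(\varepsilon,z)\to(0,z_0)$.*

*Proof.* For the first assertion we may take $T=I$ and $U=V$. Put $M_t=(I+tDV^*)^{-1}$, $j_t=\det(I+tDV)$, and $s(\xi)=\xi+\xi/\sqrt{\varepsilon^2+|\xi|^2}$. The transported state $Y^t$ solves

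$$\int_\Omega j_t\,s(M_t\nabla Y^t)\cdot M_t\nabla\psi\,dx=\int_\Omega j_t\,(f+th)\circ(I+tV)\,\psi\,dx\quad\forall\psi\in H_0^1(\Omega). \tag{6}$$

The map $s$ is smooth and $I\le Ds\le(1+1/\varepsilon)I$, so $Y^t$ is Lipschitz in $t$. Hence $(Y^t-y)/t$ solves a linear equation whose coefficients are bounded, uniformly elliptic, and tend to $A$ in measure. Its right-hand side tends in $H^{-1}$ to

$$\psi\mapsto\int_\Omega\big[A\,DV^*\nabla y+DV\sigma-(\operatorname{div}V)\sigma\big]\cdot\nabla\psi+\big[h+\operatorname{div}(fV)\big]\psi\,dx,$$

which is (3). So the quotient converges strongly to $\dot y$.

We have $\|\nabla y\|_{L^2}\le C\|f\|_{L^2}$, $|q|\le1$, and $A\ge I$. Thus (4) shows that $Y_\varepsilon$ is locally Lipschitz, uniformly in $\varepsilon>0$. Finally $E_0\le E_\varepsilon\le E_0+\varepsilon|D|$, and strong convexity gives $\|\nabla(y_\varepsilon-y_0)\|_{L^2}^2\le2\varepsilon|D|$. □

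**2.3. The hypotheses.** A *loop of $f$* is a closed $C^2$ curve $c$, parametrized by arclength, such that $\ddot c=f(c)\dot c^\perp$. Self-intersections are allowed. These curves are also known as closed magnetic geodesics. The *action* of $c$ is $L(c)-\int f\omega_c\,dx$.

(H1) There exists $d_0>0$ such that every connected component of $\Omega^c$ has diameter at least $d_0$.

(H2) At least one of the following holds:

 (a) $f+x\cdot\nabla f>0$ on $\overline D$;

 (b) every loop $c$ of $f$ contained in $\Omega$ has nonzero action and satisfies $\omega_c=0$ on $\Omega^c$.

Hypothesis (H1) holds for simply connected domains and for Lipschitz domains, and it is preserved by $\mathcal T$. We call $z=(T,f)$ *regular* if $(T\Omega,f)$ verifies (H2). Condition (a) defines an open set of loads which contains the positive constants. It implies $f>0$ on $\overline D$, since $|x|f$ increases along rays.

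PROPOSITION 1. *Let $f\in C^\infty(\overline D)$. For almost every $s\in R$, the load $sf$ has no loop of zero action in $D$. For these $s$, the pair $(\Omega,sf)$ verifies* (H2)(b) *for every simply connected $\Omega$.*

*Proof.* Extend $f$ to a function in $C_c^\infty(R^2)$. Put $\Lambda(\gamma)=\int f\omega_\gamma\,dx$, which is the circulation along $\gamma$ of a smooth field with curl $f$. The loops of $sf$ are critical points of $L-s\Lambda$ among closed curves.

For $w=(x,\xi,s)\in R^5$ with $\xi\ne0$, let $c_w$ solve

$$\ddot c=s|\xi|f(c)\dot c^\perp,\qquad c(0)=x,\quad \dot c(0)=\xi .$$

Close it up by setting $\gamma_w(t)=c_w(t)-t(c_w(1)-x)$ for $0\le t\le1$. The function $Q(w)=L(\gamma_w)/\Lambda(\gamma_w)$ is smooth on the open set where $\dot\gamma_w$ never vanishes and $\Lambda(\gamma_w)\neq0$.

A loop of $sf$ with zero action is, up to parametrization, some $\gamma_w$ with $w$ in this set. At that point $Q=s$ and $dQ=(dL-s\,d\Lambda)/\Lambda=0$. So $s$ is a critical value of $Q$, and Sard's theorem applies. □

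**3. Level curves near the rigid zone.** We begin with an estimate which is uniform in $\varepsilon$. It refines the interior form of the $H^2$ estimate of Brezis [1], in the manner of the layer estimate of Caffarelli [1] for the obstacle problem.

For $\varepsilon>0$, elliptic regularity gives $y\in C^2(\Omega)$ and $\operatorname{div}\sigma=-f$ (cf. Gilbarg and Trudinger [1]). Put $H=D^2y$ and $\Gamma=\operatorname{tr}(HAH)$. Then

$$\nabla\rho=Hq,\qquad Dq=PH/\rho,\qquad D\sigma=AH,$$

$$|H|^2\le\Gamma,\quad|\nabla\rho|_A^2\le\Gamma,\quad|HA\xi|\le\Gamma^{1/2}|\xi|_A,\quad\rho^2|\xi|_A^2\le(\rho^2+\rho)|\xi|^2. \tag{1}$$

LEMMA 2. *Let $0<\varepsilon\le1$ and let $K\subset\Omega$ be compact. For $0<\delta\le\frac12$ and every constant matrix $S$,*

$$\int_{K\cap\{\rho<\delta\}}\Gamma\,dx\le C\delta, \tag{2}$$

$$\|\operatorname{div}g(S,q)\|_{L^2(K)}\le C|S| . \tag{3}$$

*The constant depends only on $D$, an upper bound for $\|f\|_{C^1}$, and a lower bound for $\operatorname{dist}(K,\Omega^c)$.*

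*Proof.* Take a cutoff $\phi\in C_c^\infty(\Omega)$ with $0\le\phi\le1$ and $\phi=1$ on $K$, and put $\Phi=\phi^2$. Differentiation of the state equation gives $\operatorname{div}(A\nabla\partial_iy)=-\partial_if$. Hence, in the sense of distributions,

$$\operatorname{div}(\rho A\nabla\rho)=\Gamma-\nabla f\cdot\nabla y, \tag{4}$$

$$\operatorname{div}(A\nabla\rho)=\frac{\Gamma-|\nabla\rho|_A^2}{\rho}-q\cdot\nabla f\ge-|\nabla f| . \tag{5}$$

(i) Test (4) with $\Phi$. By (1), $\int\Phi\Gamma\le C+C(\int\Phi\Gamma)^{1/2}$, so $\int\Phi\Gamma\le C$. Since $\operatorname{div}q=-f-\Delta y$, we get

$$\|\phi\operatorname{div}q\|_{L^2}\le C. \tag{6}$$

(ii) Let $0<\delta\le1$, $m=\min(\rho,\delta)$, and $X=\int\Phi|\nabla m|_A^2$. Test (5) with $\Phi m$, use $A\nabla\rho=D\sigma\,q$, and integrate by parts:

$$X\le C\delta-\int m\,(D\sigma\,q)\cdot\nabla\Phi=C\delta+\int m\big[(\operatorname{div}q)\,\sigma\cdot\nabla\Phi+D^2\Phi\,q\cdot\sigma\big]+\int(q\cdot\nabla m)\,\sigma\cdot\nabla\Phi .$$

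The first integral on the far right is at most $C\delta$, by (6). For the second, $\sigma=(1+\rho)q$ gives

$$(q\cdot\nabla m)\,\sigma=\nabla\big(m+\tfrac12m^2\big)-(1+m)P\nabla m .$$

The gradient contributes at most $C\delta$ after another integration by parts. Also $|P\nabla m|^2\le P\nabla m\cdot\nabla m\le\delta|\nabla m|_A^2$. Thus $X\le C\delta+C(\delta X)^{1/2}$, and so $X\le C\delta$.

(iii) Test (4) with $\Phi(1-\rho/\delta)^+$. By (1),

$$\int\Phi\,(1-\rho/\delta)^+\,\Gamma\le C\delta+X+C(\delta X)^{1/2}\le C\delta .$$

Replacing $\delta$ by $2\delta$ gives (2).

(iv) A direct computation gives

$$\operatorname{div}g(S,q)=\operatorname{tr}\big((S+S^*)Dq\,P\big)-(\operatorname{tr}S+Sq\cdot q)\operatorname{div}q .$$

Since $0\le P\le I$, we have $|Dq\,P|^2\le\rho^{-2}|P^{1/2}HP^{1/2}|^2=\operatorname{tr}((Dq)^2)$. Every $C^1$ field satisfies

$$\int\Phi\operatorname{tr}((Dq)^2)=\int\Phi(\operatorname{div}q)^2+2(\operatorname{div}q)\,q\cdot\nabla\Phi+D^2\Phi\,q\cdot q .$$

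Together with (6) and $|q|\le1$, this proves (3). □

We next decompose a function into its level curves. Let $\mu_\gamma$ denote the vector measure $b\mapsto\int_\gamma b\cdot d\gamma$. We quote the divergence-free case of the Main Theorem of Bonicatto and Gusev [1].

> If $\mu$ is a finite $R^2$-valued measure on $R^2$ with $\operatorname{div}\mu=0$, there is a nonnegative measure $\pi$ on Lipschitz curves such that $\mu=\int\mu_\gamma\,d\pi$ and $|\mu|=\int|\mu_\gamma|\,d\pi$, and $\pi$-almost every $\mu_\gamma$ is induced by a simple closed curve.

We identify a curve with the measure it induces, so that $\pi$ is carried by oriented rectifiable Jordan curves. The families of curves used below are defined by countably many conditions on integrals along $\gamma$, and hence are measurable.

LEMMA 3. *Let $v\in H_0^1(\Omega)$, and let $\pi$ be associated with $\mu=-(\nabla v)^\perp dx$.*

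(i) *For every Borel function $\phi\ge0$,*

$$\int\!\!\int_\gamma\phi\,ds\,d\pi=\int\phi\,|\nabla v|\,dx. \tag{7}$$

*Almost every curve lies in $\Omega$, and $\nu=\nabla v/|\nabla v|$ at almost all of its points.*

(ii) *For a measurable family $\mathcal G$, the function $v_{\mathcal G}=\int_{\mathcal G}\omega_\gamma\,d\pi$ belongs to $H^1(R^2)$ and vanishes outside $D$. Moreover*

$$\nabla v_{\mathcal G}=\theta\,\nabla v\ \text{ with }0\le\theta\le1,\qquad\int\phi\,|\nabla v_{\mathcal G}|\,dx=\int_{\mathcal G}\int_\gamma\phi\,ds\,d\pi . \tag{8}$$

*If $\mathcal G$ is the family of all curves, then $v_{\mathcal G}=v$.*

*Proof.* Identity (7) is the decomposition of $|\mu|$. It shows that $\int L\,d\pi<\infty$, that $\pi$ is $\sigma$-finite, and that almost every curve lies in $\overline\Omega$. The decomposition of $\mu$ reads $\nabla v\,dx=\int\nu\,ds\,d\pi$. Integrate the field $\nabla v/|\nabla v|$ against it and compare with (7). This identifies $\nu$.

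We have $D\omega_\gamma=\nu\,ds$ and $|D_\gamma|\le CL(\gamma)$. The measure $\int_{\mathcal G}ds\,d\pi$ is at most $|\nabla v|\,dx$, so it equals $\theta|\nabla v|\,dx$ with $0\le\theta\le1$. This proves (ii).

Finally take $v_j\in C_c^\infty(\Omega)$ with $v_j\to v$ in $H^1$. Then

$$\int\Big[\operatorname{osc}_\gamma v_j+\int_\gamma|v_j-v|\,ds\Big]d\pi\le\int|\nabla v_j\wedge\nabla v|+|v_j-v||\nabla v|\,dx\to0 .$$

Along a subsequence the bracket tends to $0$ for almost every $\gamma$. If such a curve meets $\Omega^c$, then $v_j\to0$ uniformly on it, so $v=0$ almost everywhere on it. These curves form a null set by (7), because $\nabla v=0$ almost everywhere on $\{v=0\}$. □

LEMMA 4. *In the setting of Lemma 2, let $\pi$ be associated with a function $v\in H^1(R^2)$ of compact support in $D$. Let $\mathcal C$ be the family of curves contained in $K$ which meet both $\{\rho\le\delta/2\}$ and $\{\rho\ge\delta\}$. Then*

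$$\pi(\mathcal C)\le C\Big(\int_{K\cap\{\delta/2<\rho<\delta\}}|\nabla v|_A^2\,dx\Big)^{1/2},$$

*with $C$ as in Lemma 2, in particular independent of $\delta$ and $\varepsilon$.*

*Proof.* Put $N=K\cap\{\delta/2<\rho<\delta\}$. Along a curve of $\mathcal C$, the variation of $\rho$ inside $N$ is at least $\delta/2$. By Lemma 3,

$$\tfrac\delta2\,\pi(\mathcal C)\le\int_N|\nabla\rho\wedge\nabla v|\,dx .$$

One eigenvalue of $A$ is $1+1/\rho$ and the other is at least $1$. Hence

$$|\xi\wedge\xi'|\le(\det A)^{-1/2}|\xi|_A|\xi'|_A\le\rho^{1/2}|\xi|_A|\xi'|_A .$$

By (1) and (2), the integral is at most $\delta^{1/2}(C\delta)^{1/2}(\int_N|\nabla v|_A^2)^{1/2}$. □

**4. Derivative of the Bingham flow with respect to the shape and the load.** Until Theorem 1, the pair $(\Omega,f)$ verifies (H1) and (H2). We consider arbitrary sequences

$$0<\varepsilon_k\to0,\qquad T_k\to I\ \text{ in }\mathcal T,\qquad f_k\to f\ \text{ in }C^1(\overline D).$$

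An index $k$ refers to the problem $(\varepsilon_k,\Omega_k,f_k)$ with $\Omega_k=T_k\Omega$. Symbols without an index refer to $(0,\Omega,f)$.

By Lemma 1 and (2.5), $y_k\to y$ in $H^1(R^2)$ and $|\Omega_k\triangle\Omega|\to0$. Thus $\rho_k\to\rho$ in measure, while $q_k\to q$ and $A_k\to A$ in measure on $\Omega\setminus Z$. A compact subset of $\Omega$ lies in $\Omega_k$ for large $k$, and Lemmas 2 and 4 hold on it with a constant independent of $k$.

We shall prove that $a_k$ converges to $a$ in the sense of Mosco [1]. The first step is the only one which uses (H2). For a curve $\gamma\subset\Omega_k$ put

$$R_k(\gamma)=\int_\gamma\Big[|H_kA_k\nu|+\sqrt{1-(q_k\cdot\nu)^2}\Big]ds .$$

LEMMA 5. *Let $K\subset\Omega$ be compact. Along no subsequence do there exist rectifiable Jordan curves $\gamma_k\subset K$ such that*

$$\sup_kL(\gamma_k)<\infty,\qquad\inf_k|D_{\gamma_k}|>0,\qquad\max_{\gamma_k}\rho_k\to0,\qquad R_k(\gamma_k)\to0 .$$

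*Proof.* Assume that they exist. Orient them positively and parametrize them on $[0,1]$ with constant speed. The speeds are bounded above, and bounded below by the isoperimetric inequality. Along a subsequence, $\gamma_k\to\gamma$ uniformly and $\dot\gamma_k\rightharpoonup\dot\gamma$ weakly-$*$ in $L^\infty$. The winding numbers converge off the image of $\gamma$, which is a null set. So $\omega_\gamma$ is the indicator function of a set $B\subset D$ with $|B|>0$.

Every $2\times2$ matrix satisfies $N\xi=(\operatorname{tr}N)\xi+(N^*\xi^\perp)^\perp$. With $N=D\sigma_k=A_kH_k$ we obtain

$$\frac d{dt}\sigma_k(\gamma_k)=-f_k(\gamma_k)\dot\gamma_k+(H_kA_k\dot\gamma_k^\perp)^\perp .$$

The last term tends to $0$ in $L^1(0,1)$, and $|\sigma_k-q_k|\le\rho_k$. Along a further subsequence, $\sigma_k(\gamma_k)$ and $q_k(\gamma_k)$ therefore converge uniformly to the same Lipschitz function $n$. Since $1-(q_k\cdot\nu)^2=(1-|q_k|^2)+(q_k\cdot\nu^\perp)^2$, the limit satisfies

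$$\dot n=-f(\gamma)\dot\gamma,\qquad|n|=1,\qquad n\cdot\dot\gamma=0,\qquad n(0)=n(1). \tag{1}$$

Put $b=\dot\gamma\wedge n$ and

$$\beta=\int_0^1b\,dt=\lim_k\int_{\gamma_k}\sigma_k\cdot\nu\,ds . \tag{2}$$

*Case* (H2)(a). Integrate the derivative of $\gamma\wedge n$ over $[0,1]$. By (1) and Green's formula,

$$\beta=\int_0^1f(\gamma)\,\gamma\wedge\dot\gamma\,dt=\int_B(2f+x\cdot\nabla f)\,dx>\int_Bf\,dx . \tag{3}$$

For large $k$ we have $f_k>0$. Comparison of the energies of $y_k$ and $|y_k|$ gives $y_k\ge0$. Since $\operatorname{tr}(A_kH_k)=-f_k<0$, there is no interior minimum, so $y_k>0$ in $\Omega_k$.

Let $w$ be a mollification of the indicator of $D_{\gamma_k}$, fine enough that $\nabla w$ has compact support in $\Omega_k$. Take $s>0$ smaller than the minimum of $y_k$ on that support, and test the state equation with $w\min(y_k/s,1)$. Since $\sigma_k\cdot\nabla y_k\ge0$, we get $\int\sigma_k\cdot\nabla w\le\int_D f_kw$. Removing the mollification gives

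$$\int_{\gamma_k}\sigma_k\cdot\nu\,ds\le\int_{D_{\gamma_k}}f_k\,dx .$$

By (2), $\beta\le\int_Bf$, which contradicts (3).

*Case* (H2)(b). Put $\tau=-n^\perp$. Then (1) reads $\dot\gamma=b\tau$ and $\dot\tau=bf(\gamma)\tau^\perp$. Extend $f$ to a Lipschitz function on $R^2$, and let $c$ solve $\ddot c=f(c)\dot c^\perp$ with initial data $(\gamma(0),\tau(0))$. By uniqueness,

$$(\gamma,\tau)(t)=(c,\dot c)\Big(\int_0^tb\Big).$$

So $(c,\dot c)$ takes the same value at $0$ and at $\beta$. Within its own image, $\gamma$ is homotopic to $c$ run from $0$ to $\beta$. As $|B|>0$, we have $\beta\ne0$. Hence $c$ is a loop of $f$ in $K$, of length $|\beta|$, with $\omega_c=(\operatorname{sgn}\beta)\,\omega_\gamma$.

By hypothesis $\omega_\gamma=0$ on $\Omega^c$. For large $k$, uniform convergence gives $\omega_{\gamma_k}(T_kx)=\omega_\gamma(x)$ for all $x\in\Omega^c$. Thus $D_{\gamma_k}\subset\Omega_k$, and the divergence theorem with (2) gives $\beta=\int_Bf$. So $c$ has zero action, a contradiction. □

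PROPOSITION 2. *Let $v_k\in H_0^1(\Omega_k)$ satisfy $\sup a_k(v_k)<\infty$ and $v_k\rightharpoonup v$ in $H^1(R^2)$. Then $v\in\mathcal V$ and*

$$a(v)-\|\nabla v\|_{L^2}^2\le\liminf_k\big[a_k(v_k)-\|\nabla v_k\|_{L^2}^2\big]. \tag{4}$$

*Proof.* The functions $v_k\circ T_k$ are bounded in $H_0^1(\Omega)$ and tend to $v$ in $L^2$, so $v\in H_0^1(\Omega)$. For $\delta>0$, multiply $(A_k-I)^{1/2}$ by the indicator of $\{\rho>\delta,\ \rho_k>\delta/2\}$. These matrices are bounded and converge in measure to $1_{\{\rho>\delta\}}(A-I)^{1/2}$. Weak lower semicontinuity, followed by $\delta\to0$, gives (4).

It remains to show that $\nabla v=0$ on $Z$. Each $A_k$ is bounded, so we may assume $v_k\in C_c^\infty(\Omega_k)$. Fix a compact set $K\subset\Omega$ and a number $\kappa>0$. Take a smooth $\chi$ with $\chi=0$ on $[-\kappa,\kappa]$ and $0<\chi'\le1$ elsewhere. It suffices to prove that $\nabla\chi(v)=0$ on $K\cap Z$.

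Put $u_k=\chi(v_k)$, and let $\pi_k$ be the associated measure. Then $a_k(u_k)\le C$. By (3.7), almost every curve lies in $\{|v_k|\ge\kappa\}$.

(i) *The curves which meet $K$ stay in a fixed compact set $K'\subset\Omega$.* Let $d=\min\{d_0/5,\operatorname{dist}(K,\Omega^c)/2\}$ and let $k$ be large. Suppose that such a curve passes at distance $r<d$ from a point $x_0\in\Omega_k^c$. By (H1), every circle centered at $x_0$ with radius in $(r,d)$ meets both the curve and $\Omega_k^c$. The oscillation of $v_k$ on each of these circles is at least $\kappa$. Hence

$$\int|\nabla v_k|^2dx\ge C^{-1}\kappa^2\log(d/r),$$

and $r$ is bounded below independently of $k$.

(ii) *Choice of a layer.* Take integers $N_k\to\infty$ so slowly that

$$|K\cap Z\cap\{\rho_k>4^{-N_k}\}|\to0. \tag{5}$$

Among the numbers $2^{-i}$ with $N_k\le i<2N_k$, choose $\delta_k$ such that

$$\int_{\{\delta_k/2<\rho_k<\delta_k\}}|\nabla u_k|_{A_k}^2\,dx\le C/N_k .$$

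Let $\mathcal G_k$ be the family of curves which do not meet $K\cap\{\rho_k\le\delta_k/2\}$. The other curves lie in $K'$. Let $\mathcal C_k$ consist of those among them which meet $\{\rho_k\ge\delta_k\}$, and let $\mathcal R_k$ be the rest. By Lemma 4, $\pi_k(\mathcal C_k)\to0$.

(iii) *We claim that $\int_{\mathcal R_k}|D_\gamma|\,d\pi_k\to0$.* The curves of $\mathcal R_k$ lie in $K'\cap\{\rho_k<\delta_k\}$, and $1-(q_k\cdot\nu)^2\le\rho_k|\nu|_{A_k}^2$. By Lemma 3, (3.1) and (3.2),

$$\int_{\mathcal R_k}R_k\,d\pi_k\le\int_{K'\cap\{\rho_k<\delta_k\}}\big(\Gamma_k^{1/2}+\rho_k^{1/2}\big)|\nabla u_k|_{A_k}\,dx\le C\delta_k^{1/2}.$$

Also $\int L\,d\pi_k\le C$. If the claim fails, there are therefore a constant $C'$ and, along a subsequence, curves $\gamma_k\in\mathcal R_k$ with

$$L(\gamma_k)+\delta_k^{-1/2}R_k(\gamma_k)\le C'|D_{\gamma_k}| .$$

Since $|D_{\gamma_k}|\le|D|$, the lengths are bounded and $R_k(\gamma_k)\to0$. Since $|D_{\gamma_k}|\le L(\gamma_k)^2$, the lengths are bounded below, and then so are the areas. This contradicts Lemma 5.

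(iv) Put $w_k=(u_k)_{\mathcal G_k}$. By (ii) and (iii),

$$\|u_k-w_k\|_{L^1}\le|D|\,\pi_k(\mathcal C_k)+\int_{\mathcal R_k}|D_\gamma|\,d\pi_k\to0 .$$

By (3.8) the $w_k$ are bounded in $H^1$, so $w_k\rightharpoonup\chi(v)$. Again by (3.8), $\nabla w_k=0$ on $K\cap\{\rho_k\le\delta_k/2\}$. Since $\delta_k/2\ge4^{-N_k}$, (5) shows that $\nabla w_k\to0$ in $L^1(K\cap Z)$. Hence $\nabla\chi(v)=0$ on $K\cap Z$. □

For the opposite inequality we discard the level curves which come near the rigid zone.

PROPOSITION 3. *For every $v\in\mathcal V$ there exist $v_k\in H_0^1(\Omega_k)$ with $v_k\rightharpoonup v$ in $H^1(R^2)$ and $\limsup a_k(v_k)\le a(v)$.*

*Proof.* Let $\pi$ be associated with $v$, and let $\lambda=L\,\pi$, which is a finite measure. Put $K_j=\{x:\operatorname{dist}(x,\Omega^c)\ge1/j\}$, and let $\mathcal K_j$ be the family of curves contained in $K_j$. By Lemma 3, $\lambda(\mathcal K_j^c)\to0$ and $v_{\mathcal K_j}\to v$ in $H^1$.

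(i) *Boundary values.* Let $x\in\Omega^c$, and let $F$ be its component in $\Omega^c$. For $\gamma\subset\Omega$, the function $\omega_\gamma$ is constant on $F$, and (H1) gives $|\omega_\gamma(x)|\le L(\gamma)/d_0$. We claim that

$$\int\omega_\gamma(x)\,d\pi=0 . \tag{6}$$

This is clear if $F$ is unbounded. Otherwise $F$ is a nondegenerate continuum, so it has positive capacity. In a neighborhood of $F$, the function $v_{\mathcal K_j}$ equals the constant $\int_{\mathcal K_j}\omega_\gamma(x)\,d\pi$. A subsequence converges quasi everywhere to $v$, and $v=0$ quasi everywhere on $F$ (cf. Henrot and Pierre [1, Chap. 3]). So these constants tend to $0$, and dominated convergence gives (6).

Every point outside $K_j$ is joined to $\Omega^c$ by a segment which avoids $K_j$. Hence (6) implies

$$|v_{\mathcal G}|\le\lambda(\mathcal G^c)/d_0\quad\text{outside }K_j,\qquad\text{whenever }\mathcal G\subset\mathcal K_j . \tag{7}$$

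(ii) *Selection of curves.* Given $\eta>0$, fix $j$ with $\lambda(\mathcal K_j^c)<\eta/3$. For $0<\delta\le\frac12$, let $\mathcal G_k$ consist of the curves of $\mathcal K_j$ on which $\rho_k>\delta/2$. Any other curve of $\mathcal K_j$ either belongs to the family $\mathcal C_k$ of Lemma 4 or lies in $\{\rho_k<\delta\}$. Call the latter family $\mathcal R_k$.

On $\{\rho_k>\delta/2\}$ we have $A_k\le(1+2/\delta)I$, so Fatou's lemma applies to upper limits there. Lemma 4 and (3.7) give

$$\limsup_k\pi(\mathcal C_k)\le C_j\Big(\int_{\{0<\rho\le\delta\}}|\nabla v|_A^2\Big)^{1/2},\qquad\limsup_k\lambda(\mathcal R_k)\le\int_{\{\rho\le\delta\}}|\nabla v| .$$

Both bounds tend to $0$ with $\delta$, because $v\in\mathcal V$. The finite measure $\lambda$ is absolutely continuous with respect to $\pi$. We can therefore fix $\delta$ such that $\lambda(\mathcal G_k^c)\le\eta$ for large $k$.

(iii) Put $v_k=\operatorname{sgn}(v_{\mathcal G_k})\,(|v_{\mathcal G_k}|-\eta/d_0)^+$. By (7), $v_k$ is supported in $K_j$, so $v_k\in H_0^1(\Omega_k)$ for large $k$. By (3.8), $\|\nabla(v-v_{\mathcal G_k})\|_{L^1}\le\eta$. Sobolev's inequality then gives $\|v_k-v\|_{L^2}\le C\eta$, with $C$ depending only on $D$ and $d_0$. Finally (3.8) gives

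$$\limsup_ka_k(v_k)\le\limsup_k\int_{K_j\cap\{\rho_k>\delta/2\}}|\nabla v|_{A_k}^2\,dx\le a(v).$$

A diagonal argument as $\eta\to0$ completes the proof. □

PROPOSITION 4. *Let $\ell_k\in H^{-1}(\Omega_k)$ have bounded norms, and let $\ell\in\mathcal V'$. Assume that, along every subsequence,*

$$\psi_k\in H_0^1(\Omega_k),\quad\psi_k\rightharpoonup\psi,\quad\sup a_k(\psi_k)<\infty\quad\Longrightarrow\quad\ell_k(\psi_k)\to\ell(\psi). \tag{8}$$

*Let $v_k\in H_0^1(\Omega_k)$ and $v\in\mathcal V$ solve $a_k(v_k,\cdot)=\ell_k$ and $a(v,\cdot)=\ell$. Then $v_k\to v$ strongly in $H^1(R^2)$ and $a_k(v_k)\to a(v)$.*

*Proof.* The numbers $a_k(v_k)$ are bounded, and $v_k$ minimizes $\frac12a_k-\ell_k$. By Propositions 2 and 3 and by (8), every weak limit point minimizes $\frac12a-\ell$ over $\mathcal V$. So $v_k\rightharpoonup v$, and $a_k(v_k)=\ell_k(v_k)\to\ell(v)=a(v)$. With (4), this gives $\limsup\|\nabla v_k\|_{L^2}\le\|\nabla v\|_{L^2}$. □

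The main result now follows.

THEOREM 1. *Let $\Omega$ verify* (H1), *let $z_0\in\mathcal X$ be regular, and let $\zeta_0\in\Theta\times C^1(\overline D)$. Then, strongly in $H_0^1(\Omega)$,*

$$\dot Y_\varepsilon(z;\zeta)\to\dot Y_0(z_0;\zeta_0)\qquad\text{as }(\varepsilon,z,\zeta)\to(0^+,z_0,\zeta_0), \tag{9}$$

$$\frac{Y_0(z+t\zeta)-Y_0(z)}t\to\dot Y_0(z_0;\zeta_0)\qquad\text{as }(t,z,\zeta)\to(0,z_0,\zeta_0). \tag{10}$$

*The derivative $\dot Y_0(z;\zeta)$ is given by the linear problem* (2.4). *It is jointly continuous in $\zeta$ and in the regular point $z$.*

*Proof.* We may take $z_0=(I,f)$. Consider sequences as above, together with $(U_k,h_k)\to\zeta_0=(V,h)$. Put $V_k=U_k\circ T_k^{-1}$. Then $V_k\to V$ uniformly, and $DV_k\to DV$ boundedly and in $L^2$. We verify (8) for the forms (2.3). Let $\psi_k$ be as in (8). By Proposition 2, $\psi\in\mathcal V$.

All coefficients in (2.3) converge strongly in $L^2$, except possibly $g(DV_k,q_k)$, since $q_k$ need not converge on $Z$. Fix a constant matrix $S$. Along a subsequence, $g_k=g(S,q_k)$ has a weak-$*$ limit $\bar g$ in $L^\infty$, and $\bar g=g(S,q)$ on $\Omega\setminus Z$. By (3.3), $\operatorname{div}g_k\rightharpoonup\operatorname{div}\bar g$ in $L^2_{\rm loc}(\Omega)$. Since $\psi_k\to\psi$ in $L^2$,

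$$g_k\cdot\nabla\psi_k=\operatorname{div}(\psi_kg_k)-\psi_k\operatorname{div}g_k\to\bar g\cdot\nabla\psi\quad\text{in }\mathcal D'(\Omega).$$

The limit equals $g(S,q)\cdot\nabla\psi$, because $\nabla\psi=0$ on $Z$. The products are bounded in $L^2$ and $|\Omega_k\setminus\Omega|\to0$, so they converge weakly in $L^2(D)$. As $g$ is linear in $S$ and $DV_k\to DV$ in $L^2$, (8) follows. Proposition 4 and (2.5) now give (9).

By Lemma 1 and the mean value inequality, for $\varepsilon>0$,

$$\Big\|\frac{Y_\varepsilon(z+t\zeta)-Y_\varepsilon(z)}t-\dot Y_0(z_0;\zeta_0)\Big\|\le\sup_{|s|\le|t|}\big\|\dot Y_\varepsilon(z+s\zeta;\zeta)-\dot Y_0(z_0;\zeta_0)\big\| .$$

By (9), the right-hand side is smaller than any given $\eta>0$ when $(\varepsilon,t,z,\zeta)$ is near $(0,0,z_0,\zeta_0)$. Letting $\varepsilon\to0$ gives (10). If $z$ is also regular, we may let $\varepsilon\to0$ first in (9). This gives the continuity. □

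COROLLARY. *Assume either that $\Omega$ verifies* (H1) *and $f$ verifies* (H2)(a), *or that $\Omega$ is simply connected and $f$ has no loop of zero action in $D$. Then $Y_0(T,f)$ is a $C^1$ function, with values in $H_0^1(\Omega)$, along every $C^1$ family in $\mathcal T$ with finitely many parameters. In the first case the load may vary as well, in a $C^1$ way, subject to* (H2)(a).

The first case contains every positive constant load. By Proposition 1, the second contains almost every multiple of a smooth load. The flow of a velocity field in $C([0,\tau];C^1(R^2;R^2))$ which vanishes outside $D$ is an admissible family.

*Remark* 4.1. On the unit circle, the cubic fields $g(S,\cdot)$ are entropies for the eikonal equation of the kind introduced by Jin and Kohn [1]. Their use for passing to a weak limit is borrowed from that theory (cf. DeSimone, Kohn, Müller, and Otto [1]).

**5. Shape derivative of a functional.**

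**5.1. The adjoint state.** Let $F:\mathcal X\times H_0^1(\Omega)\to R$ be of class $C^1$, and put

$$J_\varepsilon(z)=F(z,Y_\varepsilon(z)).$$

Examples are the flow rate $\int_{T\Omega}y\,dx$, the viscous dissipation $\int_{T\Omega}|\nabla y|^2dx$, and $\frac12\int_{T\Omega}(y-y_d)^2dx$ with $y_d\in H^1(R^2)$. On $T\Omega$, define the adjoint state by

$$p\in\mathcal V,\qquad a(p,\psi)=\partial_\varphi F(z,Y_\varepsilon(z))(\psi\circ T)\quad\forall\psi\in\mathcal V . \tag{1}$$

With $V=U\circ T^{-1}$, define a continuous linear form $J'_\varepsilon(z)$ by

$$J'_\varepsilon(z)\zeta=\partial_zF(z,Y_\varepsilon(z))\zeta+\int_{T\Omega}\big[\mathbb S:DV+(h+\nabla f\cdot V)\,p\big]dx, \tag{2}$$

$$\mathbb S=\sigma\otimes\nabla p+\nabla p\otimes\sigma-(q\cdot\nabla p)\,q\otimes q+(fp-\sigma\cdot\nabla p)I .$$

The integral in (2) is $\ell_{V,h}(p)$. For $\varepsilon=0$ we have $\nabla p=0$ on $Z$. So the formula does not involve the stress in the rigid zone, which the model does not determine.

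THEOREM 2. *Let $\Omega$ verify* (H1) *and let $z_0$ be regular. Then $J_0$ is strictly Fréchet differentiable at $z_0$, with derivative* (2), *and*

$$\|J'_\varepsilon(z)-J'_0(z_0)\|\to0\qquad\text{as }(\varepsilon,z)\to(0^+,z_0). \tag{3}$$

*The derivative $J_0'$ is norm continuous on the set of regular points. In particular $J_0(\cdot,f)$ is of class $C^1$ on $\mathcal T$ in both cases of the Corollary.*

*Proof.* For $\varepsilon>0$, Lemma 1 and the identity $a(p,\dot y)=\ell_{V,h}(p)$ show that (2) is the derivative of $J_\varepsilon$ along every line.

Take $z_0=(I,f)$ and sequences as in § 4. The right-hand sides of (1) satisfy (4.8), because $\partial_\varphi F$ converges in norm and $\psi_k\circ T_k\rightharpoonup\psi$. By Proposition 4, $p_k\to p$ in $H^1(R^2)$.

The fields $q_k$ are bounded, and they converge in measure on $\{\nabla p\ne0\}$. Hence $\mathbb S_k\to\mathbb S$ in $L^1$. Transport the integral in (2) to $\Omega$. By (2.5), the coefficients of $DU$, $U$ and $h$ converge in $L^1(\Omega)$. This proves (3).

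Let $\eta>0$. By (3) and the mean value theorem,

$$|J_\varepsilon(z)-J_\varepsilon(z')-J'_0(z_0)(z-z')|\le\eta\|z-z'\|$$

for $z,z'$ near $z_0$ and all small $\varepsilon>0$. Letting $\varepsilon\to0$ gives strict differentiability. Continuity follows from (3) as in Theorem 1. □

*Remark* 5.1. Suppose that $\varepsilon_k\to0^+$, that $\|\partial_TJ_{\varepsilon_k}(z_k)\|\to0$, and that $z_k$ tends to a regular point $z_0$. By (3), $\partial_TJ_0(z_0)=0$. So such limits of stationary shapes of the smoothed model are stationary in the classical sense.

*Remark* 5.2. Testing with multiples of $y$ gives $\int|\nabla y|\,dx=\int(fy-|\nabla y|^2)\,dx$ when $\varepsilon=0$. So Theorem 2 also yields the differentiability of the observation $\int|\nabla y|\,dx$, although that functional is not differentiable in the state.

**5.2. The Min Max formula.** Let $z=(I,f)$ be regular and let $z_t=z+t(V,h)$. Define

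$$G(t,\varphi,\psi)=F(z_t,\varphi)-d\mathcal E_0(z_t,\varphi;\psi),$$

where $d$ denotes the one-sided derivative with respect to $\varphi$. The supremum of $-d\mathcal E_0$ over $\psi$ is $0$ if $\varphi=Y_0(z_t)$ and $+\infty$ otherwise. Hence

$$J_0(z_t)=\operatorname*{Min}_{\varphi\in H_0^1(\Omega)}\ \operatorname*{Sup}_{\psi\in H_0^1(\Omega)}G(t,\varphi,\psi).$$

Since $\nabla p=0$ on $Z$, the quantity $d\mathcal E_0(z_t,y;p)$ is the difference of the two sides of (2.6), with $\varepsilon=0$, $Y^t$ replaced by $y$, $\psi=p$, and the left integral taken over $\Omega\setminus Z$. The $t$-derivative of that integrand is bounded by $C(1+|\nabla y|)|\nabla p|$. So the derivative of $d\mathcal E_0(z_t,y;p)$ at $0$ is $-\ell_{V,h}(p)$, and under (H1) Theorem 2 reads

$$\frac d{dt}J_0(z_t)\Big|_{t=0}=\partial_tG(0,y,p). \tag{4}$$

This is the formula that Delfour and Zolésio [1] prove for a unique saddle point. Here no saddle point is used, and the multiplier is selected by (1).

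**5.3. Second derivative of the energy.** The minimal energy has one more derivative than the state.

THEOREM 3. *Let $\Omega$ verify* (H1), *$f\in C^2(\overline D)$, and $V\in\Theta$. Assume that $z_t=(I+tV,f)$ is a regular point of $\mathcal X$ for all $t$ in an open interval containing $0$. Then $e(t)=\operatorname{Min}_\varphi\mathcal E_0(z_t,\varphi)$ is of class $C^2$ on that interval, and*

$$e''(0)=\partial_t^2\mathcal E_0(z_t,y)\big|_{t=0}-a(\dot y),$$

*where $\dot y$ solves* (2.4) *with $h=0$.*

*Proof.* Write $\mathcal E_\varepsilon(t,\varphi)$ for $\mathcal E_\varepsilon(z_t,\varphi)$, and let $e_\varepsilon(t)$ be its minimum. For $\varepsilon>0$, Lemma 1 gives

$$e_\varepsilon'(t)=(\partial_t\mathcal E_\varepsilon)(t,Y_\varepsilon(z_t)),\qquad e_\varepsilon''(t)=(\partial_t^2\mathcal E_\varepsilon)(t,Y_\varepsilon(z_t))-a(\dot y),$$

where $a$ and $\dot y$ are those of $(\varepsilon,z_t)$. The first two $t$-derivatives of $\sqrt{\varepsilon^2+|M_t\xi|^2}$ are homogeneous of degree one in $(\varepsilon,\xi)$ and smooth away from the origin, hence Lipschitz. So $\partial_t\mathcal E_\varepsilon$ and $\partial_t^2\mathcal E_\varepsilon$ are jointly continuous in $(\varepsilon,t,\varphi)$ up to $\varepsilon=0$.

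By Proposition 4 and the proof of Theorem 1, $a(\dot y)$ tends to its value at $(0,t_0)$ as $(\varepsilon,t)\to(0^+,t_0)$. Therefore $e_\varepsilon$, $e'_\varepsilon$ and $e''_\varepsilon$ converge locally uniformly to continuous limits. □

**6. Three radial examples.** Put $\Psi(s)=\operatorname{sgn}(s)(|s|-1)^+$ and $r=|x|$. A radial function $y\in H_0^1(\Omega)$ is the Bingham state as soon as $y'=\Psi(\varsigma)$ for a function $\varsigma(r)$ with $-\operatorname{div}(\varsigma\,x/r)=f$. Indeed $(\varsigma-y')\,x/r$ is then a subgradient of the norm at $\nabla y$.

**6.1. The cost need not be $C^2$.** For a constant $f>0$ and the disc of radius $R$, take $\varsigma=-fr/2$. The flow rate is $\pi\int_0^Rr^2(fr/2-1)^+dr$. Its derivative $\pi R^2(fR/2-1)^+$ is continuous, but it is not differentiable at $R=2/f$.

**6.2. A corner with respect to the load.** Take a smooth positive radial $f$ such that $m(r)=\int_0^rtf(t)\,dt$ satisfies $m<r$ on $(0,1)$ and $m=r$ on $[1,2]$. On the disc of radius $2$ with load $sf$, we have $|y'|=(sm/r-1)^+$. Thus $y=0$ for $0\le s\le1$, while $|y'|=s-1$ on $[1,2]$ for $s>1$. The state is not differentiable at $s=1$. The circles with radii in $(1,2)$ are loops of $f$ with zero action.

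**6.3. A corner with respect to the shape.** Let $m$ be smooth and nondecreasing on $[1,\infty)$. Assume that $m(1)<-2$, that $m$ vanishes exactly on $[2,3]$, and that $m(r)/r\to\infty$. Put $f=(1+m')/r$, and extend it to a smooth positive function on the plane. On the annulus $1<r<R$,

$$y'=\Psi\Big(-1+\frac{\alpha-m}r\Big),$$

where $\alpha=\alpha(R)$ is determined by

$$N(\alpha,R):=\int_1^R\Psi\Big(-1+\frac{\alpha-m}r\Big)dr=0 .$$

There is $R_0>3$ with $N(0,R_0)=0$, and $\partial_RN(0,R_0)<0$. The two one-sided derivatives of $N(\cdot,R_0)$ at $0$ are positive, and they differ by $\int_2^3dr/r$. So $\alpha(R)$ has a corner at $R_0$. Near the inner wall $y'=-2+(\alpha-m)/r$, so the state has a corner too. Thus smoothness and positivity of the load cannot replace (H2), even when only the shape varies.
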